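\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}

\begin{document}

\title{A Short Proof of the Deterministic Capacity of the 3-User Relay Network with Relay Private Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zewail, Mohasseb, Nafie and El Gamal determined the capacity region of the linear deterministic network in which three users without direct links exchange private messages with each other and with a relay, over channels that need not be reciprocal. We give a short, self-contained proof of their theorem. The message bits are grouped into cycles and single bits. A user needs one uplink level for each bit it sends and one downlink level for each bit it receives, except in the cycles where it is the strongest user on that link. When the levels are handed out starting from the weakest user, one count shows that they suffice. No reduced network or detour is needed. The upper bound is also proved by counting, and it covers adaptive encoders.
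\end{abstract}

\section{Introduction}

The linear deterministic model \cite{ADT} replaces a wireless signal by a column of bits. A weak link carries only some of the bits, and bits that arrive on the same level are added modulo 2. In \cite{AKSH}, the capacity region of the multi-pair bidirectional relay network was found in this model by letting opposite bits share a level. In \cite{MMNE}, the single sided genie bound and detour schemes were introduced for a network in which the cut set bound is loose.

In \cite{CS}, Chaaban and Sezgin solved the 3-user network with reciprocal channels and no relay messages. They serve the bidirectional, cyclic and unidirectional traffic in turn. Their proof passes through two reduced networks, distinguishes two orientations of the cyclic traffic, and ends with six unidirectional cases.

In \cite{ZMNE}, Zewail, Mohasseb, Nafie and El Gamal added relay messages and dropped reciprocity. They serve the relay messages first and compute six reduced gains. They then prove a second capacity theorem for the reduced network, using three lemmas and a choice among three detours. The same approach was applied to four users in \cite{ZMNE2}.

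In this work, we prove the theorem of \cite{ZMNE} directly. The simplification comes from two choices. First, each cycle of bits is coded around its strongest user, chosen separately on the two links, so that the two orders of the gains never have to be compared. Second, the levels are allocated by user rather than by type of traffic. The number of levels taken by the weakest one, two or three users is then bounded by the left hand side of an inequality in the theorem. This one count replaces the reduced networks, the detours and their case checks, and the relay messages need no separate stage.

The building blocks are known. The division of the bits into 2-cycles, 3-cycles and a remainder is that of \cite{CS}. Our downlink code for a cycle is the cyclic index code, as described in \cite{NTZ}. When all users hear the same broadcast, cyclic codes were shown to be optimal for three users in \cite{NTZ} and for four in \cite{YN}. Lemma~\ref{order} is the elementary packing fact behind the 3-user case. Pairing each user with the strongest one in the uplink appears in \cite{IDS}. Our upper bound is a counting form of the genie argument of \cite{MMNE,ZMNE} and of the acyclic subgraph bound of index coding \cite{BBJK}. Everything we use is proved below.

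Section~\ref{main} gives the model and the theorem. Section~\ref{ach} proves achievability, and Section~\ref{upper} proves the upper bound. Section~\ref{ex} works through an example, and Section~\ref{con} concludes.

\section{The Main Result}\label{main}

Nodes $1,2,3$ are the \emph{users}, and node 4 is the relay. The gains $n_{i4}$ and $n_{4i}$ are arbitrary nonnegative integers. There are two links.
\begin{itemize}
\item In one use of the \emph{uplink}, user $i$ puts a bit on each of the levels $1,\dots,n_{i4}$, and node 4 receives the modulo 2 sum on each level.
\item In one use of the \emph{downlink}, node 4 puts a bit on each level, and user $i$ receives levels $1,\dots,n_{4i}$.
\end{itemize}
This is the model of \cite{ADT}, with the levels at node 4 numbered from the least significant in the uplink and from the most significant in the downlink. We label the users both as $u,v,t$ and as $w,y,z$, so that
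\[
n_{u4}\ge n_{v4}\ge n_{t4},\qquad n_{4w}\ge n_{4y}\ge n_{4z}.
\]
On each link, ``stronger'' and ``weaker'' refer to this fixed order, even when gains are equal.

In a code of length $N$, node $i$ has a message of $\lfloor NR_{ij}\rfloor$ bits for each node $j\ne i$. The twelve messages are independent and uniform. Each link is used $N$ times on a fixed schedule, so rates are measured per use of each link. A node's transmissions and decisions may depend on its own messages and on all it has received so far. The capacity region is the closure of the set of rate tuples for which the error probability can be made to vanish as $N\to\infty$.

Our scheme uses an uplink phase followed by a downlink phase, as in \cite{ZMNE}. Our upper bound holds for every schedule, including simultaneous use of the two links.

\begin{thm}[\cite{ZMNE}]\label{cap}
The capacity region of this network is the set of nonnegative real rate tuples satisfying
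{\small
\begin{gather}
R_{tu}+R_{tv}+R_{t4}\le n_{t4}\label{first}\\
R_{wz}+R_{yz}+R_{4z}\le n_{4z}\\
R_{t4}+R_{v4}+R_{tu}+R_{vu}+\max(R_{tv},R_{vt})\le n_{v4}\\
R_{4z}+R_{4y}+R_{wz}+R_{wy}+\max(R_{zy},R_{yz})\le n_{4y}\\
R_{*4}+R_{uv}+R_{ut}+\max(R_{tv},R_{vt})\le n_{u4}\label{u1}\\
R_{*4}+R_{vu}+R_{vt}+\max(R_{tu},R_{ut})\le n_{u4}\\
R_{*4}+R_{tu}+R_{tv}+\max(R_{uv},R_{vu})\le n_{u4}\label{u3}\\
R_{4*}+R_{wz}+R_{yz}+\max(R_{wy},R_{yw})\le n_{4w}\label{d1}\\
R_{4*}+R_{yw}+R_{zw}+\max(R_{zy},R_{yz})\le n_{4w}\\
R_{4*}+R_{wy}+R_{zy}+\max(R_{wz},R_{zw})\le n_{4w}\label{last}
\end{gather}}%
where $R_{*4}=R_{14}+R_{24}+R_{34}$ and $R_{4*}=R_{41}+R_{42}+R_{43}$.
\end{thm}

These inequalities have a common form. For a set $S$ of users, let $R_{\rm out}(S)$ be the total rate from $S$ to the other nodes, including node 4. Let $R_{\rm in}(S)$ be the total rate in the opposite direction. Given an ordering of $S$, call a message or bit within $S$ \emph{forward} if its sender precedes its recipient, and \emph{backward} otherwise. Let $F(S)$ be the largest total forward rate over all orderings of $S$.

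Thus $F(\{i\})=0$ and $F(\{i,j\})=\max(R_{ij},R_{ji})$, while $F(\{1,2,3\})$ is the maximum of $R_{ij}+R_{ik}+R_{jk}$ over the six orderings $i,j,k$. Conditions (\ref{u1})--(\ref{u3}) list these orderings by their first user, and (\ref{d1})--(\ref{last}) list them by their last user. Hence (\ref{first})--(\ref{last}) say exactly that
\begin{equation}\label{U}
R_{\rm out}(S)+F(S)\le\max_{i\in S}n_{i4}
\end{equation}
for $S=\{t\},\{t,v\},\{t,v,u\}$, and that
\begin{equation}\label{D}
R_{\rm in}(S)+F(S)\le\max_{i\in S}n_{4i}
\end{equation}
for $S=\{z\},\{z,y\},\{z,y,w\}$.

\section{Achievability}\label{ach}

Assume (\ref{U}) and (\ref{D}). As in \cite{AKSH}, $N$ uses of a link amount to one use with all gains multiplied by $N$: give level $\ell$ of use $s$ the number $N(\ell-1)+s$. The integers $\lfloor NR_{ij}\rfloor$ satisfy the inequalities for these gains, since the left hand sides are homogeneous and nondecreasing in the rates. It therefore suffices to deliver integer rates without error in one use of each link.

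\subsection{Grouping the Bits}

Draw each message bit as an arrow from its sender to its recipient. From the arrows between users, remove directed 2-cycles as long as possible, and then directed 3-cycles as long as possible. Call all the other bits \emph{single}, including those to or from node 4. For a set $S$ of users, let $b(S)$ be the total number of bits with both ends in $S$. Let $c(S)$ be the number of removed cycles that lie in $S$.

\begin{lemm}\label{order}
For every set $S$ of users, $b(S)-c(S)\le F(S)$.
\end{lemm}

\begin{proof}
It suffices to order $S$ so that exactly $c(S)$ bits are backward. In any ordering, each removed 2-cycle in $S$ has one backward bit. Consider the bits within $S$ that are left once the 2-cycles are removed. No two of them are opposite. If they contain no directed cycle, order $S$ so that they are all forward. Otherwise they all run along a triangle $i\to j\to k\to i$, which we label so that $k\to i$ carries the fewest. In the ordering $i,j,k$, the backward ones are those on $k\to i$, one for each removed 3-cycle.
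\end{proof}

\subsection{Assigning the Levels}

On each link, call the strongest user of a removed cycle its \emph{leader}. The leader may differ between the two links. Give each user one uplink level for each bit it sends, and one downlink level for each bit it is to receive, with one exception: \emph{a user gets no level for a cycle that it leads on that link}. On each link, hand out the levels $1,2,3,\dots$ first to the weakest user, then to the middle one, and then to the strongest.

We claim that every user can reach its own levels. In the uplink, let $S$ consist of user $i$ and the users weaker than $i$. These users send $R_{\rm out}(S)+b(S)$ bits. A cycle has its leader in $S$ exactly when it lies in $S$. So the number of levels given to $S$ is
\[
R_{\rm out}(S)+b(S)-c(S)\le R_{\rm out}(S)+F(S)\le n_{i4},
\]
by Lemma~\ref{order} and (\ref{U}). These levels were handed out first, so user $i$ reaches all of them. The same count, with $R_{\rm in}$ and (\ref{D}), proves the claim for the downlink.

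In particular, the leader of a cycle reaches the levels of the other users of that cycle, since it is stronger than they are.

\subsection{The Coding Scheme}

A single bit is sent uncoded on its uplink level, unless it starts at node 4. It is then sent on its downlink level, unless it ends at node 4.

Now fix a removed cycle and the levels given for it. Let $x_i$ be the bit that user $i$ sends in this cycle. Let $d_i$ be the modulo 2 sum of $x_i$ and the bit that user $i$ is to receive in this cycle. User $i$ only needs to learn $d_i$.

\emph{Uplink.} Let $k$ be the uplink leader. Every other user $i$ of the cycle puts $x_i$ on its own level, and $k$ puts $x_k$ on all these levels. Node 4 receives every $x_i\oplus x_k$. It therefore knows the sum of any two bits of the cycle, and in particular every $d_i$.

\emph{Downlink.} For each user $i$ of the cycle other than the downlink leader, node 4 puts $d_i$ on the level of $i$. Each bit of the cycle occurs in exactly two of the $d_i$, so $\bigoplus_i d_i=0$. The leader thus obtains its own $d_i$ by adding all the others.

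All remaining inputs are zero. Different cycles and single bits use disjoint levels, so every bit is delivered without error. This proves achievability.

\section{An Upper Bound Based on a Single Sided Genie}\label{upper}

\begin{lemm}\label{conv}
If one of the inequalities (\ref{U}) or (\ref{D}) is violated by $\delta>0$, then every code of length $N$ decodes all messages correctly with probability at most $2^{6-N\delta}$.
\end{lemm}

\begin{proof}
Let $S$ be the set in the violated inequality, and let $m$ be its right hand side. Order $S$ so as to attain $F(S)$. Place the other nodes after $S$ in case (\ref{U}), and before $S$ in case (\ref{D}). Call a message \emph{free} if its rate is counted on the left hand side under this ordering. There are at most six free messages, their total rate is $m+\delta$, and each goes from an earlier node to a later one.

Fix the values of all other messages, as if a genie had revealed them. If the code is randomized, fix its randomness too. Let $Z$ be the $Nm$ bits on levels $1,\dots,m$ that node 4 receives in case (\ref{U}), or sends in case (\ref{D}).

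First, $Z$ determines everything received by any recipient of a free message. In case (\ref{D}), these recipients lie in $S$ and hear only levels up to $m$. In case (\ref{U}), $Z$ determines the signals received by all four nodes, by induction on time. Indeed, the nodes outside $S$ have only fixed messages, so the past received signals determine their next transmissions. These include the next downlink signal. They also determine the next uplink signal above level $m$, which no user in $S$ reaches, and $Z$ supplies the rest.

Next, suppose that two different values of the tuple of free messages give the same $Z$. Among the messages on which they differ, choose one whose recipient $j$ is latest in the ordering. The messages sent by $j$ are the same in both cases, since each is fixed or goes to a later node. The signal received by $j$ is also the same. So $j$ makes the same decision in both cases, and it is wrong in at least one.

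Hence at most $2^{Nm}$ values of the tuple lead to correct decoding, out of at least $2^{N(m+\delta)-6}$ equally likely values. Averaging over what was fixed gives the bound.
\end{proof}

The region (\ref{first})--(\ref{last}) is closed, so Lemma~\ref{conv} completes the proof of Theorem~\ref{cap}.

\section{Numerical Example}\label{ex}

We take the example of \cite{ZMNE}, with $(n_{14},n_{24},n_{34})=(7,6,4)$ and $(n_{41},n_{42},n_{43})=(6,7,5)$. Here $R_{12}=R_{14}=2$, $R_{13}=R_{21}=R_{32}=0$, and all other rates equal 1.\footnote{The example in \cite{ZMNE} first lists $R_{23}=2$, which violates (\ref{u1}), and is then worked out with $R_{23}=1$.} There is one cycle, formed by bits $p$ from 1 to 2, $q$ from 2 to 3, and $r$ from 3 to 1. Its leader is user 1 in the uplink and user 2 in the downlink. Writing $a_{ij}$ and $a'_{ij}$ for the single bits from $i$ to $j$, we obtain the following assignment.

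\begin{center}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{Uplink} & \multicolumn{2}{c}{Downlink}\\
Level & User & Signal & User & Signal\\ \hline
1 & 3 & $r\oplus p$ & 3 & $q\oplus r$\\
2 & 3 & $a_{34}$ & 3 & $a_{43}$\\
3 & 2 & $q\oplus p$ & 1 & $r\oplus p$\\
4 & 2 & $a_{24}$ & 1 & $a_{41}$\\
5 & 1 & $a_{12}$ & 2 & $a_{12}$\\
6 & 1 & $a_{14}$ & 2 & $a_{42}$\\
7 & 1 & $a'_{14}$ & none & 0
\end{tabular}
\end{center}

Node 4 forms $q\oplus r$ by adding uplink levels 1 and 3. In the downlink, user 3 recovers $q$ from level 1, and user 1 recovers $r$ from level 3. User 2 adds these two levels to get $p\oplus q$, and so recovers $p$.

\section{Conclusions}\label{con}

We proved the capacity theorem of \cite{ZMNE} for the deterministic 3-user relay network with relay private messages, using one coding rule and one count of levels. Every rate tuple in the region is achieved with zero error by users whose transmissions depend only on their own messages. Outside the region, the probability of correct decoding decays exponentially, even with adaptive encoders. The auxiliary theorem of \cite{ZMNE} on the asymmetric 3-user relay network is the special case $R_{*4}=R_{4*}=0$.

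\end{document}
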